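# Tilted Estimation of Volatility Functions for Arbitrary Design Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper develops limit theory for a tilted, non-negatively weighted estimator of the conditional variance when the regressor has an arbitrary distribution on $\mathbb R^d$. The design may have atoms, lie on a curved surface or be fractal. Suppose that the data are stationary and geometrically absolutely regular, with martingale difference innovations having slightly more than four conditional moments and a continuous, non-degenerate kurtosis. If the mean is differentiable and the variance is positive with a Lipschitz gradient, then at almost every design point the estimator is asymptotically normal, with bias and standard error of order at most $n^{-2/(d+4)}$. The proof combines a recursive tilt with a covering inequality for off-center balls. For a scalar regressor with a smooth density, the estimator reproduces the Epanechnikov interior limit of Xu and Phillips (2011) and, where the variance function has non-zero curvature, strictly improves their asymptotic mean squared error near the boundary. In independent Gaussian samples, with a suitable bandwidth, it attains the exact minimax one-sided error bound among order-preserving estimators for every design. For independent data on a cube, a version without a bandwidth has integrated risk $O(n^{-4/(d+4)})$ uniformly over all designs.

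*Keywords:* Boundary effects; Conditional variance function; Covering lemma; Minimax efficiency; Singular design; Tilting; Volatility. (*JEL Classification:* C13; C14; C22.)

## 1 Introduction

An estimate of a conditional variance is usually an input to something else, such as a standard error, a regression weight or a measure of risk. It is therefore natural to construct it as an average of squared residuals with non-negative weights. The Nadaraya-Watson estimator is such an average, but its bias depends on the design. The local linear estimator (Ruppert et al., 1997, Fan and Yao, 1998) has bias of order $h^2$ in the bandwidth $h$, but some of its weights may be negative.

Xu and Phillips (2011), building on Hall and Presnell (1999) and Cai (2001), combined the two properties. They tilt the kernel weights until the weighted mean of the regressors equals the point of estimation. Their Theorem 1 gives a normal limit with bias of order $h^2$ and variance of order $1/(nh)$, unaffected by estimation of the mean. It requires a scalar regressor with a positive Lipschitz density and a twice differentiable mean, and it excludes the endpoints of the support. Some restriction on the design is unavoidable for that estimator, because the tilt exists only if the point lies in the convex hull of nearby observations. For a continuous distribution on a circle this fails almost surely at every point.

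This paper removes the restrictions on the design. We relax the moment condition, allow small weights on more distant observations, and compute the tilt recursively. Theorem 1 is a central limit theorem for stationary mixing data with any marginal distribution in any dimension. It assumes local moment, continuity and serial correlation conditions, and the design enters its rate conditions through a single number. Theorem 2 shows that this number is, at almost every point of every design, at least of the order it has under a positive density. Theorems 3 and 4 concern independent data. The first gives the exact minimax one-sided error bound under Gaussian errors, within a class of estimators that contains every non-negative quadratic form. The second gives a finite sample bound on integrated risk that is uniform over designs on a cube.

Local averages are known to be consistent for all designs (Stone, 1977, Devroye, 1981). The available rates and normal limits without a smooth density, however, carry a bias of order $h$ (Györfi et al., 2002, Ferraty et al., 2007). Second order accuracy has been obtained with signed weights, by least squares methods (Györfi et al., 2002) and by local linear fitting on manifolds (Bickel and Li, 2007). Recent minimax results for variance estimation under random design allow a rough density but still require a bounded one (Shen et al., 2020, Aronow and Lopatto, 2026). To our knowledge, it was not known that non-negative weights can attain the second order rate for every design.

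Several ingredients are borrowed. Weights that trade variance against a bound on the bias go back to Sacks and Ylvisaker (1978); see also Roll et al. (2005). Non-negative weights with a prescribed barycenter appear in Gupta et al. (2006) and Arroyo and Ortiz (2006), and shifted kernels in Mammen and Marron (1997). Our recursion is the projected gradient method of Zinkevich (2003), and Deshpande et al. (2018) used recursively built weights to obtain normal limits in linear models. The lower bound adapts the two-point method of Donoho (1994) and Armstrong and Kolesár (2018). The packing step behind Theorem 2 is modeled on the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975).

Section 2 gives the model, the estimator, its limit theory and its efficiency. Section 3 works out examples, including the setting of Xu and Phillips. Section 4 concludes. Assumptions and proofs are in the appendix.

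## 2 Main Results

### 2.1 The heteroskedastic regression model

Let $(X_t,Y_t)$, $t=1,\dots,n$, be strictly stationary, with $X_t\in\mathbb R^d$ and

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad \mathrm E(\varepsilon_t|X_t)=0,\quad \mathrm E(\varepsilon_t^2|X_t)=1. \tag{1}$$

The distribution $\mu$ of $X_t$ is unknown and unrestricted. The object of interest is $\sigma^2(x)$. Write $u_t=X_t-x$, $e_t=\sigma(X_t)\varepsilon_t$, $v_t=e_t^2-\sigma^2(X_t)$ and $\xi^2(y)=\mathrm E[(\varepsilon_t^2-1)^2|X_t=y]$. The open Euclidean ball with center $y$ and radius $R$ is $\mathbb B(y,R)$.

We speak of *martingale difference innovations* if the two moment conditions in (1) also hold given $X_t$ and all earlier observations. This covers random samples and nonparametric AR-ARCH models.

### 2.2 The conditional variance estimator

Fix $\Lambda>0$. For probability weights $w=(w_t)$, the smoothing bias is controlled by

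$$L(w)=\Lambda\Big|\sum_t w_tu_t\Big|+\sum_t w_t|u_t|^2. \tag{2}$$

Xu and Phillips force the first term to vanish and control the second with a kernel. We ask only that $L(w)\le h^2$. The first order conditions for minimizing $\sum w_t^2$ subject to a bound on $L(w)$ suggest weights proportional to

$$g_b(u)=(h^2+b'u-|u|^2)_+\,1\{|u|\le H\},\qquad |b|\le\Lambda. \tag{3}$$

This is an Epanechnikov kernel tilted by $b$. The outer radius $H\in[h,1]$ keeps the estimator local, and it may be much larger than $h$.

Divide the sample into $J=\lfloor n/(p+q)\rfloor$ consecutive blocks $I_1,\dots,I_J$ of length $p$, each followed by $q$ unused observations. For independent data take $p=1$ and $q=0$. Let $\Pi$ be the projection onto $\{|b|\le\Lambda\}$ and let $\eta>0$ be a step size. Starting from $b_1=0$, put

$$g_t=g_{b_j}(u_t)\quad(t\in I_j),\qquad b_{j+1}=\Pi\Big(b_j-\eta\sum_{t\in I_j}g_tu_t\Big). \tag{4}$$

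The kernel thus leans away from any direction that has received too much weight. Set $\widehat w_t=g_t/\sum_s g_s$, with equal weights if every $g_t$ is zero. The estimator is

$$\widehat\sigma^2(x)=\min_{\gamma_1\in\mathbb R,\ |\gamma_2|\le H^{-1/2}}\sum_t\widehat w_t(Y_t-\gamma_1-\gamma_2'u_t)^2=\sum_t\widehat w_t\widehat r_t^2, \tag{5}$$

where $\widehat r_t$ are the residuals at a minimizer. It is a convex combination of squared residuals in every sample, and it needs no separate bandwidth for the mean.

### 2.3 Limit theory

The design enters through

$$Q(b)=\int g_b^2(y-x)\,\mu(\mathrm dy),\qquad S_n^2=n\min_{|b|\le\Lambda}Q(b). \tag{6}$$

Let $b^*$ be a minimizer. At an interior point of a positive continuous density, $S_n^2$ is of order $nh^{d+4}$. Define $s_n^2=\sum\widehat w_t^2$, $\widehat\Omega=\sum\widehat w_t^2[\widehat r_t^2-\widehat\sigma^2(x)]^2$ and

$$B_n=\sum_t\widehat w_t[\sigma^2(X_t)-\sigma^2(x)]+\min_{\gamma_1,\ |\gamma_2|\le H^{-1/2}}\sum_t\widehat w_t[m(X_t)-\gamma_1-\gamma_2'u_t]^2. \tag{7}$$

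Both $s_n$ and $B_n$ depend on the sample only through the regressors.

Assumptions (i)-(v) in the appendix ask for continuity of $m$, $\sigma^2$ and $\xi^2$ at $x$, a conditional moment of order above four, negligible local serial correlation of $e_t$ and $v_t$, absolute regularity, and rate conditions linking the tuning constants to $S_n$. Assumption (vi) is needed only to bound the bias. It asks that $m$ be differentiable at $x$ and that

$$|\sigma^2(x+u)-\sigma^2(x)-a'u|\le M|u|^2\quad(|u|\le H)\qquad\text{for some }|a|\le M\Lambda. \tag{8}$$

Let $\omega^2=\sigma^4(x)\xi^2(x)>0$, or its limit if $x$ or the model varies with $n$.

**Theorem 1.** *Let $\mu$ be any distribution on $\mathbb R^d$, and let Assumptions (i)-(v) hold.*

*(i) As $n\to\infty$,*

$$\frac{\widehat\sigma^2(x)-\sigma^2(x)-B_n}{s_n}\xrightarrow{d}\mathcal N(0,\omega^2),\qquad \frac{\widehat\Omega}{s_n^2}\xrightarrow{p}\omega^2. \tag{9}$$

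*(ii) If Assumption (vi) also holds, then*

$$|B_n|+MS_ns_n\le Mh^2(1+o_p(1)). \tag{10}$$

**Remark 1.** The bias is of order at most $h^2$, and $s_n$ is of order at most $h^2/S_n$. For any $M'>M$, the interval $\widehat\sigma^2(x)\pm(M'h^2+1.96\,\widehat\Omega^{1/2})$ has asymptotic coverage at least 95%.

**Remark 2.** Under (i)-(vi), the proof shows that $\widehat\sigma^2(x)$ differs by $o_p(s_n+h^2)$ from the infeasible estimator $\sum\widehat w_te_t^2$. Adaptiveness to the mean thus needs only one derivative at the single point $x$.

**Remark 3.** The serial correlation condition holds automatically for martingale difference innovations. It also holds under the mixing rate of Xu and Phillips together with a bound on joint densities. In their scalar setting, the rate conditions can be met over their whole range of bandwidths. Both facts are checked in the appendix. Our moment and joint density conditions are local counterparts of theirs, not literal copies.

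The value of Theorem 1 depends on the size of $S_n$. It is classical that $\mu(\mathbb B(x,h))\ge c(x)h^d$ for small $h$ at $\mu$-almost every $x$ (Devroye, 1981). That is not enough here. The support of $g_b$ is a ball whose boundary may pass within a distance of order $h^2$ of $x$, so the classical bound guarantees it a mass of order only $h^{2d}$. The next result recovers $h^d$.

**Theorem 2.** *Let $\mu$ be any Borel probability measure on $\mathbb R^d$, let $A$ be a unit cube and let $\epsilon>0$. There is an open set $E$ with $\mu(E)\le C_d\epsilon$, where $C_d$ depends only on $d$, such that the following hold for every $x\in A\setminus E$.*

*(i) If $0<\tau\le1$, every ball $\mathbb B$ of radius $R\le1$ that contains $\mathbb B(x,\tau R)$ satisfies*

$$\mu(\mathbb B)\ge\epsilon R^d\,\frac{\tau^{(d-1)/2}}{\log^2(2/\tau)}. \tag{11}$$

*(ii) If $0<\nu<2/(d+1)$ and $h^\nu\le H\le1$, then, with $c_0=c_0(d,\nu,\Lambda)>0$,*

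$$\min_{|b|\le\Lambda}Q(b)\ge c_0\,\epsilon\,h^{d+4}. \tag{12}$$

**Remark 4.** The exponent $(d-1)/2$ cannot be lowered. Let $\mu$ be uniform on the unit sphere. At each of its points, a unit ball that enters the sphere from outside to depth $\tau$ has mass of order $\tau^{(d-1)/2}$.

Together the two theorems give a single choice of tuning constants that works for all designs.

**Corollary 1.** *Let $(X_t,Y_t)$ be stationary and geometrically absolutely regular, with martingale difference innovations and any marginal distribution $\mu$. Take*

$$h\asymp n^{-1/(d+4)},\quad H=h^{1/(d+1)},\quad \eta=1/H,\quad q=\lceil\log^2n\rceil,\quad p=q^2.$$

*Suppose that $m$ is differentiable, $\sigma^2$ has a locally Lipschitz gradient, $\sigma^4\xi^2$ is positive and continuous, and $\mathrm E(|e_t|^{4(1+\delta)}|X_t=\cdot)$ is locally bounded for some $\delta>0$. Then, for $\mu$-almost every $x$, (9) holds and*

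$$|B_n|+s_n=O_p(n^{-2/(d+4)}).$$

### 2.4 Efficiency

We next show that the constant in (10) is sharp. Consider independent observations with $m=0$, standard normal $\varepsilon_t$ independent of $X_t$, and variance function $V$. Call an estimator $T$ *order-preserving* if $\Pr_V(T>y)\le\Pr_{V'}(T>y)$ for all $y$ whenever $V\le V'$.

By Anderson (1955), enlarging the covariance matrix of a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence an estimator is order-preserving if, given the regressors, it is an even convex function of the responses. This includes (5) and every non-negative quadratic form in the responses. In particular it includes the Nadaraya-Watson and Xu-Phillips estimators with nonrandom bandwidths.

Fix $V_0,M>0$, so that $\omega=\sqrt2\,V_0$. Let $\mathcal V_n$ consist of the measurable functions $V:\mathbb R^d\to[V_0/2,2V_0]$ that satisfy (8) and $|V(x)-V_0|\le Mh^2$. Define

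$$\mathcal R_n(T,r)=\sup_{V\in\mathcal V_n}\max\big\{\mathrm{Pr}_V(T-V(x)\ge r),\ \mathrm{Pr}_V(T-V(x)\le-r)\big\}.$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *In this Gaussian model, let $\mu$ and $x$ be arbitrary. Suppose that $h\le H\to0$ and $MS_n/\omega\to z\in(0,\infty)$, and take $p=1$, $q=0$, $\eta=1/H$.*

*(i) For every $\kappa>1$, $\limsup\mathcal R_n(\widehat\sigma^2(x),\kappa Mh^2)\le\Phi(-\kappa z)$.*

*(ii) For every $0<\kappa\le1$ and all order-preserving estimators $T_n$, $\liminf\mathcal R_n(T_n,\kappa Mh^2)\ge\Phi(-\kappa z)$.*

*(iii) If $|b^*|\le2h$ for all large $n$, then (ii) holds for all estimators.*

**Remark 5.** Thus $Mh^2$ is, to first order, the smallest error bound that an order-preserving estimator can guarantee at one-sided level $\Phi(-z)$, even if it knows $m$ and $\mu$.

A bandwidth as in the theorem exists at every point of the support. Indeed $g_b(u)\ge h^2/2$ for $|u|\le h^2/(2+2\Lambda)$, so $S_n\to\infty$ if $h=H$ tends to zero slowly enough. For fixed $H$, $S_n$ is continuous in $h$ and vanishes at $h=0$.

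That bandwidth depends on $\mu$. For independent data, a good rate can be had without choosing a bandwidth at all. Let $\widetilde w$ minimize $\sum_{t=1}^n w_t^2+L(w)^2$ over probability weights, and put

$$\widetilde\sigma^2(x)=\sum_{t=1}^n\widetilde w_t\Big(Y_t-\sum_{s=1}^n\widetilde w_sY_s\Big)^2.$$

**Theorem 4.** *Let the observations be independent and identically distributed, with $\mu$ any distribution on $[0,1]^d$. Suppose that on this cube $m$ and $\nabla\sigma^2$ are $M$-Lipschitz, $|\nabla\sigma^2|\le M$ and $\mathrm E(e_t^4|X_t)\le M$. Then, for all $n$,*

$$\mathrm E\int[\widetilde\sigma^2(x)-\sigma^2(x)]^2\mu(\mathrm dx)\le Cn^{-4/(d+4)}, \tag{13}$$

*where $C$ depends only on $d$, $M$ and $\Lambda$.*

This is the usual optimal rate for a twice differentiable function under a regular design (Stone, 1982). It is attained here by non-negative weights, uniformly over all designs and with no logarithmic factor.

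## 3 Examples

### 3.1 Designs with a density

Suppose that the rescaled measures $h^{-d}\mu(x+h\,\cdot)$ converge vaguely to $f$ times Lebesgue measure on $D$. Here $f>0$, and $D$ is a closed convex set with the origin in its interior. This holds with $D=\mathbb R^d$ at Lebesgue-almost every point where the absolutely continuous part of $\mu$ has positive density. It holds with $D=[-c,\infty)$ when $d=1$ and $x$ lies at distance $ch$, $c>0$, from the left endpoint of a positive continuous density.

Let $K(u)=(1+\lambda'u-|u|^2)_+$, where $\lambda$ is the unique solution of $\int_DuK(u)\mathrm du=0$. Put $K_0=\int_DK$, $K_1=\int_Duu'K$ and $K_2=\int_DK^2$. Let $\ddot\sigma^2$ denote the Hessian of $\sigma^2$.

**Corollary 2.** *In this setting let Assumptions (i)-(v) hold, with $H/h\to\infty$ and $nh^{d+4}=O(1)$. Let $m$ be continuously differentiable and $\sigma^2$ twice continuously differentiable near $x$, or near its limit if $x$ varies with $n$.*

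*(i) As $n\to\infty$, $b^*/h\to\lambda$ and*

$$\sqrt{nh^d}\Big(\widehat\sigma^2(x)-\sigma^2(x)-\frac{h^2\,\mathrm{tr}[K_1\ddot\sigma^2(x)]}{2K_0}\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{K_2\,\omega^2}{K_0^2f}\Big). \tag{14}$$

*(ii) Let $d=1$, let $h_0$ be proportional to $n^{-1/5}$, and let $x$ lie at distance $ch_0$, $0<c<1$, from an endpoint at which $\ddot\sigma^2\ne0$. There is an $r>0$ such that, with $h=rh_0$, the squared bias plus variance in (14) is strictly smaller than in Theorem 1(ii) of Xu and Phillips with bandwidth $h_0$ and any symmetric kernel whose support is $[-1,1]$.*

When $D=\mathbb R^d$ we have $\lambda=0$. For $d=1$, (14) is then the interior limit of Xu and Phillips for the Epanechnikov kernel, with no continuity required of the density.

When $D=[-c,\infty)$ and $c\ge1/4$ we have $-2<\lambda\le0$. To see this, note that $\int_DuK$ increases with $\lambda$ and is non-negative at $\lambda=0$. At $\lambda=-2$ it is at most

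$$\int_{-1/4}^{\sqrt2-1}u(1-2u-u^2)\,\mathrm du<0.$$

So Theorem 3(iii) applies in the interior and down to a quarter of a bandwidth from the endpoint. In that range no estimator, the local linear one included, has a better error bound in the sense of Theorem 3.

### 3.2 Endpoints, atoms and spheres

*Endpoints.* Let $x$ be the left endpoint of a scalar density with right limit $f>0$. Then $g_b$ is nondecreasing in $b$ on the support, so we may take $b^*=-\Lambda$, and $S_n^2\sim nfh^6/(3\Lambda)$. Theorem 1 gives a normal limit with error $O_p(n^{-1/3})$ when $h^2\asymp n^{-1/3}$. By Theorem 3 no order-preserving estimator improves on this rate. At the threshold of a regression discontinuity design, therefore, non-negative weights that depend only on the regressors cannot match the local linear rate $n^{-2/5}$.

*Atoms.* If $\mu\{x\}>0$, then $Q(b)\ge h^4\mu\{x\}$ and $Q(0)\le h^4\mu(\mathbb B(x,h))$. Hence $S_n^2\sim nh^4\mu\{x\}$, and $h\asymp n^{-1/4}$ gives error $O_p(n^{-1/2})$.

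*Spheres.* Let $\mu$ be uniform on the unit sphere in $\mathbb R^d$, $d\ge2$, where the exact moment condition has no solution. On the sphere $x'u=-|u|^2/2$. Consequently $g_b\ge h^2/2$ on half of a cap about $x$ whose radius is of order $h$. Together with the choice $b=0$, this gives $S_n^2\asymp nh^{d+3}$. With $h\asymp n^{-1/(d+3)}$ the error is $O_p(n^{-2/(d+3)})$, the rate for dimension $d-1$.

## 4 Concluding Remarks

Second order bias, a normal limit and adaptiveness to the mean can be combined with non-negative weights at almost every point of any design. Under the assumptions of Corollary 1 the rate is at least the usual one, and under those of Theorem 3 the constant is the best available to an order-preserving estimator.

These results are for modified tilts, not for the original empirical likelihood weights, which need not exist. The bandwidth in Theorems 1 and 3 is nonrandom, and we have not shown that the exact constant is attained by a data-driven choice. Nor have we sought the weakest smoothness of the mean. For regular designs, Wang et al. (2008) and Shen et al. (2020) obtain optimal rates with much rougher means.

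## Appendix

### Assumptions

Let $W=\{y:|y-x|\le H\}$. Conditions on $W$ are needed only on the support of $\mu$. The point $x$ and the law of the data may vary with $n$. The constants $\Lambda,\omega,\delta,M>0$ and $C$ do not.

*(i)* $\sup_{y\in W}\big(|m(y)-m(x)|+|\sigma^2(y)-\sigma^2(x)|+|\sigma^4(y)\xi^2(y)-\omega^2|\big)\to0$.

*(ii)* $\mathrm E(|e_t|^{4(1+\delta)}|X_t=y)\le C$ for $y\in W$.

*(iii)* There are $\rho_n\to0$ such that, for $\zeta=e$ and $\zeta=v$ and every bounded measurable $\varphi$ vanishing off $W$,

$$\sum_{k\ge1}|\mathrm E\,\varphi(X_1)\zeta_1\,\varphi(X_{1+k})\zeta_{1+k}|\le\rho_n\mathrm E\varphi^2(X_1).$$

*(iv)* The process is strictly stationary and absolutely regular with coefficients $\beta(\cdot)$. Moreover $q/p\to0$, $p/n\to0$ and $n\beta(q+1)/p\to0$.

*(v)* $0<h\le H\to0$, $\eta pH^2\to0$, $\eta S_n^2\to\infty$ and $p^{1+1/(2\delta)}\overline g/S_n\to0$, where $\overline g=\sup_{y\in W}g_{b^*}(y-x)$.

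*(vi)* Inequality (8) holds. For a bounded vector $\dot m$, $|m(x+u)-m(x)-\dot m'u|\le o(1)|u|$ uniformly in $|u|\le H$.

Note that $0\le g_b\le(1+\Lambda)H$, and that (v) implies $pH^2=o(S_n^2)$. For independent data with $p=1$ and $q=0$, a step size satisfying (v) exists exactly when $H=o(S_n)$.

Below, $C$ and $c'$ denote positive constants that may change from line to line. Unless stated otherwise, sums over $t$ run through the blocks. Put

$$G=\sum g_t,\quad \widehat S^2=\sum g_t^2,\quad g_t^*=g_{b^*}(u_t),\quad \theta=\frac{\eta pH^2}{2},\quad \Delta=\frac{\Lambda^2}{2\eta}+\theta\widehat S^2.$$

**Lemma 1.** *For every sequence of regressors,*

$$\widehat S^2+\Lambda\Big|\sum g_tu_t\Big|+\sum g_t|u_t|^2\le h^2G+\Delta, \tag{15}$$

$$\widehat S^2+\sum(g_t-g_t^*)^2\le\sum g_t^{*2}+2\Delta. \tag{16}$$

**Proof.** Let $d_j=\sum_{t\in I_j}g_tu_t$, so that $|d_j|^2\le pH^2\sum_{t\in I_j}g_t^2$. Projection does not increase distances, so for $|b|\le\Lambda$,

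$$|b_{j+1}-b|^2\le|b_j-b|^2-2\eta(b_j-b)'d_j+\eta^2|d_j|^2.$$

Summing over $j$ gives

$$\sum_j(b_j-b)'d_j\le\Delta. \tag{17}$$

For $t\in I_j$ we have $g_t^2=g_t(h^2+b_j'u_t-|u_t|^2)$. Sum this identity and apply (17) with $b$ of length $\Lambda$ pointing opposite to $\sum_jd_j$. This proves (15).

For real $y$ and $z$,

$$z_+^2\ge y_+^2+2y_+(z-y)+(z_+-y_+)^2, \tag{18}$$

because the difference of the two sides is $2y_+(z_+-z)$. Apply this with $y=h^2+b_j'u_t-|u_t|^2$ and $z=h^2+b^{*\prime}u_t-|u_t|^2$. Summing over $|u_t|\le H$ and using (17) with $b=b^*$ proves (16). ∎

**Proof of Theorem 1.** The total variation distance between the joint law of the $J$ blocks and the product of their marginal laws is at most $(J-1)\beta(q+1)$ (see Yu, 1994). This tends to zero by (iv), and every statistic in the theorem is a function of the blocks. We may therefore take the blocks to be independent and identically distributed. Note also that $Jp/n\to1$.

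*Step 1: the weights.* Since $b_j$ is independent of block $j$,

$$\mathrm E\widehat S^2=p\sum_j\mathrm EQ(b_j)\ge JpQ(b^*)=\mathrm E\sum g_t^{*2}.$$

Take expectations in (16). Once $\theta\le1/2$, this gives

$$\mathrm E\sum(g_t-g_t^*)^2\le2\theta S_n^2+\Lambda^2/\eta=o(S_n^2). \tag{19}$$

Each block contributes at most $CpH^2$ to $\sum g_t^{*2}$, so the variance of this sum is at most $CpH^2S_n^2=o(S_n^4)$. Together with (19), this yields

$$\widehat S/S_n\xrightarrow{p}1,\qquad \mathrm E\widehat S^2=O(S_n^2),\qquad \Delta=o_p(S_n^2). \tag{20}$$

In particular $G>0$ with probability tending to one, and then $s_n=\widehat S/G$. Since $\widehat S^2\le CHG$, we have $s_n\le CH/\widehat S=o_p(1)$.

*Step 2: weighted sums of errors.* Let $\zeta=e$ or $\zeta=v$. Let the functions $\varphi_j$ be bounded, vanish off $W$ and be determined by the blocks before $I_j$. The sums $\sum_{t\in I_j}\varphi_j(X_t)\zeta_t$ are martingale differences in $j$. By (ii) and (iii),

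$$\mathrm E\Big(\sum_j\sum_{t\in I_j}\varphi_j(X_t)\zeta_t\Big)^2\le C\,\mathrm E\sum_j\sum_{t\in I_j}\varphi_j^2(X_t).$$

With (19) and (20), it follows that for nonrandom $\varphi$

$$\sum(g_t-g_t^*)v_t=o_p(S_n),\qquad \sum\widehat w_t\varphi(X_t)e_t=s_n\sup_W|\varphi|\cdot O_p(1). \tag{21}$$

The variables $D_j=\sum_{t\in I_j}g_t^*v_t$ are independent and centered. By (i) and (iii), $\sum_j\mathrm ED_j^2=(\omega^2+o(1))S_n^2$. By Minkowski's inequality, (ii) and (v),

$$S_n^{-2-2\delta}\sum_j\mathrm E|D_j|^{2+2\delta}\le\frac{CJp^{2+2\delta}\,\overline g^{\,2\delta}Q(b^*)}{S_n^{2+2\delta}}\le Cp^{1+2\delta}(\overline g/S_n)^{2\delta}\to0.$$

Lyapunov's theorem, (20) and (21) now give

$$s_n^{-1}\sum\widehat w_tv_t=\widehat S^{-1}\sum g_tv_t\xrightarrow{d}\mathcal N(0,\omega^2). \tag{22}$$

*Step 3: the unknown mean.* Let $f_\gamma(y)=m(y)-m(x)-\gamma'(y-x)$ for $|\gamma|\le H^{-1/2}$. By (i), $\sup_\gamma\sup_W|f_\gamma|\to0$. Let a bar, $\mathrm{Var}_w$ and $\mathrm{Cov}_w$ denote sample moments under the weights $\widehat w_t$. Minimizing over the intercept in (5) gives

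$$\widehat\sigma^2(x)=\sum\widehat w_te_t^2-\overline e^{\,2}+\min_\gamma\big[\mathrm{Var}_w(f_\gamma)+2\,\mathrm{Cov}_w(e,f_\gamma)\big].$$

The second term of $B_n$ is $\min_\gamma\mathrm{Var}_w(f_\gamma)$. Therefore

$$\Big|\widehat\sigma^2(x)-\sigma^2(x)-B_n-\sum\widehat w_tv_t\Big|\le\overline e^{\,2}+2\sup_\gamma|\mathrm{Cov}_w(e,f_\gamma)|.$$

By (21), $\overline e=O_p(s_n)$, and the supremum is at most

$$\Big|\sum\widehat w_te_tf_0(X_t)\Big|+H^{-1/2}\Big|\sum\widehat w_te_tu_t\Big|+|\overline e|\sup_\gamma\sup_W|f_\gamma|=o_p(s_n).$$

With (22), this proves the first statement in (9).

*Step 4: studentization.* By Step 3, both $\widehat r_t-e_t$ and $\widehat\sigma^2(x)-\sigma^2(X_t)$ are $o_p(1)$ uniformly over $X_t\in W$. For those $t$,

$$|\widehat r_t^2-\widehat\sigma^2(x)-v_t|\le o_p(1)(1+|e_t|).$$

Also $\mathrm E\sum g_t^2(1+|e_t|)^2=O(S_n^2)$, and $\mathrm E\sum(g_t-g_t^*)^2v_t^2=o(S_n^2)$ by (19). By the triangle inequality in $\ell^2$, it suffices to show that $S_n^{-2}\sum g_t^{*2}v_t^2\xrightarrow{p}\omega^2$.

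The mean of this quantity tends to $\omega^2$. Replacing $v_t^2$ by $\min(v_t^2,T)$ changes it by at most $CT^{-\delta}$ in $L^1$. The truncated version has variance at most $CT^2pH^2/S_n^2\to0$. Letting $n\to\infty$ and then $T\to\infty$ completes the proof of (i).

*Step 5: the bias.* Divide (15) by $G$ and use (20). This gives $L(\widehat w)+(1+o_p(1))S_ns_n\le h^2$. By (8), the first term of $B_n$ is at most $ML(\widehat w)$ in absolute value. Taking $\gamma=\dot m$ shows that the second term is at most $o(1)\sum\widehat w_t|u_t|^2=o_p(h^2)$. This proves (10). ∎

**Details for Remark 3.** For martingale difference innovations, every term in (iii) is zero.

Now suppose that $\sum_jj^2\beta(j)^{\delta/(1+\delta)}<\infty$, that (ii) holds and that $\mu(W)\to0$. The joint density bound we require is

$$\mathrm E|\zeta_1\zeta_{1+k}|1\{X_1\in A,X_{1+k}\in A'\}\le C\mu(A)\mu(A')$$

for $\zeta=e,v$, all $k\ge1$ and all Borel sets $A,A'\subset W$.

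Consider the bilinear form $\mathrm E\,\varphi(X_1)\zeta_1\psi(X_{1+k})\zeta_{1+k}$ on functions vanishing off $W$. It is bounded by $C\|\varphi\|_1\|\psi\|_1$, and hence by $C\mu(W)\|\varphi\|_2\|\psi\|_2$, with norms taken in $L^r(\mu)$. Davydov's covariance inequality bounds it by $C\beta(k)^{\delta/(1+\delta)}\|\varphi\|_\infty\|\psi\|_\infty$. By Riesz-Thorin interpolation its $L^2$ norm is therefore at most

$$C\min\{\mu(W),\ \beta(k)^{\delta/(2+2\delta)}\}.$$

The second entry is summable by the Cauchy-Schwarz inequality. Dominated convergence gives (iii).

Next let $d=1$ in the setting of Section 3.1, with $h\to0$, $\liminf nh^4>0$ and $H=h\log(1/h)$. The first paragraph of the proof of Corollary 2 uses none of (i)-(v), and it gives $S_n^2\asymp nh^5$ and $\overline g=O(h^2)$. The mixing condition gives $\beta(j)=O(j^{-3(1+\delta)/\delta})$.

Choose $\kappa>\delta/(3+4\delta)$ so close to this bound that $\kappa<1/4$ and $\kappa(1+1/(2\delta))<3/8$. Put $p=\lceil n^\kappa\rceil$, $q=\lfloor p/\log n\rfloor$ and $\eta=(pH^2\log n)^{-1}$. Then (iv) holds. So does (v), because $nh^3\ge c'n^{1/4}$ and $\sqrt{nh}\ge c'n^{3/8}$. ∎

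**Lemma 2.** *Let $0<\tau\le1/4$, and let $\mathcal C$ be a nonempty finite subset of a closed ball of radius $R/20$. There are at most $C_d\tau^{-(d-1)/2}$ points $c_i\in\mathcal C$ such that*

$$\bigcup_{c\in\mathcal C}\mathbb B(c,(1-\tau)R)\subset\bigcup_i\mathbb B(c_i,R).$$

**Proof.** Rescale and translate so that $R=1$ and $|c|\le1/20$ on $\mathcal C$. Let $\rho(y)=\mathrm{dist}(y,\mathcal C)$ and $\Gamma=\{\rho=1-\tau\}$. As long as possible, choose $y_i\in\Gamma$ outside $\bigcup_{k<i}\mathbb B(c_k,1)$, and let $c_i$ be a point of $\mathcal C$ nearest to $y_i$.

For $k<i$ we have $|y_i-c_k|\ge1$ and $|y_k-c_i|\ge1-\tau$. Hence

$$2(y_i-y_k)'(c_i-c_k)=|y_i-c_k|^2+|y_k-c_i|^2-2(1-\tau)^2\ge\tau.$$

The midpoints $z_i=(y_i+c_i)/2$ therefore satisfy

$$|z_i-z_k|^2\ge(y_i-y_k)'(c_i-c_k)\ge\tau/2.$$

Also $\rho(z_i)=(1-\tau)/2$. So the balls $\mathbb B(z_i,\sqrt\tau/4)$ are disjoint and lie in

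$$\Sigma=\{y:|\rho(y)-(1-\tau)/2|\le\sqrt\tau/4\}\subset\{1/5\le|y|\le1\}.$$

Along a ray from the origin, for $|y|\ge1/5$, each distance $|y-c|$ increases at rate at least $(|y|-|c|)/(|y|+|c|)\ge1/2$. The same is true of their minimum $\rho$. Each ray thus meets $\Sigma$ in a set of length at most $\sqrt\tau$, and $\Sigma$ has volume at most $C\sqrt\tau$. Comparing volumes, the selection stops after at most $C\tau^{1/2-d/2}$ steps. The selected unit balls then cover $\Gamma$.

Finally, any $y$ with $\rho(y)<1-\tau$ lies on a segment joining the origin to a point of $\Gamma$. Each selected ball is convex and contains the origin, so $y$ is covered too. ∎

**Proof of Theorem 2.** (i). First fix $\tau\le1/4$ and $\epsilon'>0$. Call $\mathbb B(c,R)$ *light* if $c\in\mathbb Q^d$, $R\in\{1,1/2,1/4,\dots\}$, the ball meets $A$, and its mass is at most $\epsilon'R^d\tau^{(d-1)/2}$. Call $\mathbb B(c,(1-\tau)R)$ its *core*. We claim that

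$$\mu(\text{union of the cores of all light balls})\le C\epsilon'. \tag{23}$$

By monotone convergence it is enough to treat a finite family of light balls. Go through its radii in decreasing order. At radius $R$, discard every ball whose core is covered by the balls selected at larger radii. Group the remaining balls according to the cell that contains their center, in a grid of mesh $R/(10\sqrt d)$. From each nonempty group select the balls given by Lemma 2.

At the end, all cores are covered by selected balls. The balls selected from one group of radius $R$ have total mass at most $C\epsilon'R^d$. It remains to bound the sum of $R^d$ over the groups.

From each group take one selected ball, and consider the concentric ball of half its radius. Let $\mathbb B$ and $\mathbb B'$ be two of the balls taken, with radii $R$ and $R'\le R/4$. Since $\mathbb B'$ was not discarded, it contains a point outside $\mathbb B$. Its diameter is at most $R/2$, so it misses the half-size copy of $\mathbb B$.

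The half-size balls containing a given point thus have at most two different radii. For each radius there are boundedly many, because their centers lie in distinct cells. All of them lie within distance 2 of $A$. Comparing volumes gives $\sum R^d\le C$, which proves (23).

Now apply (23) with $\tau=2^{-l}$ and $\epsilon'=\epsilon/l^2$ for $l=2,3,\dots$. Let $E$ be the union of all the resulting cores. It is open and $\mu(E)\le C\epsilon$.

Let $x\in A\setminus E$, and let $\mathbb B$, $R$ and $\tau$ be as in the statement. Choose powers of two $R'\in(R/4,R/2]$ and $\tau'=2^{-l}\in(\tau/8,\tau/4]$. Shrink $\mathbb B$ by a homothety about $x$ until its radius is $(1+\tau/4)R'$. The new ball lies in $\mathbb B$, and its center is within $(1-3\tau/4)R'$ of $x$. Take a rational point $c$ within $\tau R'/4$ of that center. Then

$$x\in\mathbb B(c,(1-\tau')R'),\qquad \mathbb B(c,R')\subset\mathbb B.$$

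Since $x\notin E$, the ball $\mathbb B(c,R')$ is not light. Hence $\mu(\mathbb B)>\epsilon l^{-2}R'^d\tau'^{(d-1)/2}$. As $l\le C\log(2/\tau)$, this gives (11) after multiplying $\epsilon$ by a constant that depends only on $d$.

(ii). Since $Q$ increases with $H$, we may take $H=h^\nu\ge h$. Translate $x$ to the origin and fix $|b|\le\Lambda$. Within $\{|u|\le H\}$ we have $g_b\ge h^2/2$ on the ball

$$\mathbb B=\mathbb B(b/2,R),\qquad R^2=h^2/2+|b|^2/4.$$

This ball contains $\mathbb B(0,h^2/(4R))$. It suffices to find in it a subset of $\{|u|\le H\}$ with mass at least $c'\epsilon h^d$.

If $R\le H/2$, then $\mathbb B\subset\{|u|\le H\}$. By (11) with $\tau=h^2/(4R^2)\le1/2$,

$$\mu(\mathbb B)\ge\epsilon(h/2)^d\,\frac{\tau^{-1/2}}{\log^2(2/\tau)}\ge c'\epsilon h^d.$$

If $R>H/2$, put $s=h^2/(4+4\Lambda)$. Since $R\le1+\Lambda$, we have $\mathbb B(0,s)\subset\mathbb B$. A Minkowski convex combination of these two balls gives a ball $\mathbb B'$ of radius $H/2$ lying between them. It is contained in $\{|u|\le H\}$. By (11) with $\tau=2s/H$,

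$$\mu(\mathbb B')\ge c'\epsilon\,\frac{h^{d-1}H^{(d+1)/2}}{\log^2(2/h)}\ge c'\epsilon h^d,$$

because $\nu(d+1)/2<1$. ∎

**Proof of Corollary 1.** Cover $\mathbb R^d$ by unit cubes and let $\epsilon\downarrow0$ in Theorem 2(ii). This shows that $\liminf S_n>0$ for $\mu$-almost every $x$. At such a point (v) holds, since $H$ is of the order of a negative power of $n$ and $p$ is of the order of a power of $\log n$. Geometric mixing gives (iv), and the martingale property gives (iii). The remaining hypotheses give (i), (ii) and (vi), with $M$ depending on $x$. Now apply Theorem 1. ∎

**Proof of Theorem 3.** (i). Assumptions (i)-(vi) hold along every sequence of variance functions in $\mathcal V_n$. Along such a sequence write

$$\widehat\sigma^2(x)-V(x)=B_n+\omega s_nZ_n,\qquad Z_n\xrightarrow{d}\mathcal N(0,1).$$

By (10), $h^2\ge(1+o_p(1))S_ns_n$. If the left side above is at least $\kappa Mh^2$, then (10) also gives, outside an event of vanishing probability,

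$$\omega s_nZ_n\ge(\kappa-1+o_p(1))Mh^2+MS_ns_n\ge(\kappa+o_p(1))MS_ns_n.$$

So $Z_n\ge\kappa z+o_p(1)$. The lower tail is treated in the same way.

(ii). Let $\psi(y)=[h^2+b^{*\prime}(y-x)-|y-x|^2]1_W(y)$. For large $n$ the functions $V_0\pm\kappa M\psi$ belong to $\mathcal V_n$. Their values at $x$ are $V_0\pm\kappa Mh^2$.

Let $\mathrm P_\pm$ be the laws of the sample under the auxiliary variance functions $V_0\pm\kappa M\psi_+$. Put $a_t=2\kappa Mg_t^*/(V_0+\kappa Mg_t^*)$. Under $\mathrm P_-$,

$$\log\frac{\mathrm{dP}_+}{\mathrm{dP}_-}=\frac12\sum_t\big[\log(1-a_t)+a_t+a_t(\varepsilon_t^2-1)\big].$$

Here $\max_t a_t\le CH\to0$. By Step 1 of the proof of Theorem 1, $\sum a_t^2\xrightarrow{p}8\kappa^2z^2$. Lyapunov's theorem, applied given the regressors, shows that the log likelihood ratio converges in law to $\mathcal N(-2\kappa^2z^2,4\kappa^2z^2)$. For any estimator, therefore,

$$\mathrm P_-(T_n>V_0)+\mathrm P_+(T_n\le V_0)\ge\mathrm E_-\min\Big(1,\frac{\mathrm{dP}_+}{\mathrm{dP}_-}\Big)\to2\Phi(-\kappa z). \tag{24}$$

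Let $T_n$ be order-preserving. Since $\psi\le\psi_+$, the first probability does not decrease when the variance is changed to $V_0-\kappa M\psi$. The second does not decrease when it is changed to $V_0+\kappa M\psi$. After these changes each is at most $\mathcal R_n(T_n,\kappa Mh^2)$.

(iii). For $|u|\le H$,

$$\psi_+(x+u)-h^2-b^{*\prime}u=\max(-|u|^2,\,-h^2-b^{*\prime}u).$$

If $|b^*|\le2h$, this lies in $[-|u|^2,|u|^2]$. The auxiliary functions then belong to $\mathcal V_n$ themselves, and (24) applies directly. ∎

**Proof of Theorem 4.** Let $U(x)=\sum\widetilde w_t^2+L(\widetilde w)^2$, which is bounded by a constant. With moments taken under $\widetilde w$,

$$\widetilde\sigma^2(x)-\sigma^2(x)=\sum\widetilde w_tv_t-\overline e^{\,2}+2\,\mathrm{Cov}_w(e,m)+\sum\widetilde w_t[\sigma^2(X_t)-\sigma^2(x)]+\mathrm{Var}_w(m).$$

Given the regressors, the errors are independent and centered with bounded fourth moments. So each of the first three terms has conditional second moment at most $C\sum\widetilde w_t^2$. Each of the last two is at most $CL(\widetilde w)$ in absolute value. The left side of (13) is thus at most $C\,\mathrm EU(X_0)$, where $X_0$ is an independent draw from $\mu$.

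To bound $U$, take $H=1$ and any $h\le1$. Let $\widetilde b$ minimize $\sum_{t=1}^ng_b^2(u_t)$ over $|b|\le\Lambda$, and call the minimum $\widetilde S^2$. The first order condition is

$$(\widetilde b-b)'\sum_{t=1}^n g_{\widetilde b}(u_t)u_t\le0\qquad\text{for all }|b|\le\Lambda.$$

As in Lemma 1, the numbers $g_{\widetilde b}(u_t)$ therefore satisfy (15) with $\Delta=0$. If $\widetilde S>0$, normalizing them gives weights with $L(w)\le h^2$ and $\sum w_t^2\le h^4/\widetilde S^2$. Hence

$$U(x)\le h^4(1+\widetilde S^{-2}). \tag{25}$$

Fix $\epsilon>0$ and set $h=(\epsilon n)^{-1/(d+4)}$. Suppose first that $h^4\le\min(1,c_0/2)$. Apply Theorem 2(ii), with $\nu=1/(d+1)$, to the empirical distribution of $X_0,\dots,X_n$. For all but a fraction $C_d\epsilon$ of the indices $i$,

$$\min_{|b|\le\Lambda}\sum_{t\ne i}g_b^2(X_t-X_i)\ge c_0-h^4\ge c_0/2.$$

By exchangeability this holds for $i=0$ with probability at least $1-C_d\epsilon$. By (25),

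$$\Pr\big(U(X_0)>C(\epsilon n)^{-4/(d+4)}\big)\le C_d\epsilon.$$

For the remaining values of $\epsilon$ the same bound holds after enlarging $C$, because $U$ is bounded. Thus $\Pr(n^{4/(d+4)}U(X_0)>y)\le Cy^{-1-d/4}$ for all $y>0$. Integrating this tail bound proves (13). ∎

**Proof of Corollary 2.** (i). The function $\Psi(l)=\int_D(1+l'u-|u|^2)_+^2\,\mathrm du$ is differentiable. Since $0$ is interior to $D$, it is coercive, and it is strictly convex by (18). Its minimizer is therefore the unique solution $\lambda$ of $\int_DuK=0$. The convex functions $l\mapsto Q(hl)/(fh^{d+4})$ converge pointwise to $\Psi$, and hence locally uniformly. It follows that

$$b^*/h\to\lambda,\qquad S_n^2\sim nfh^{d+4}K_2,\qquad \overline g=O(h^2).$$

Moreover $g_{b^*}$ vanishes outside $\{|u|\le r_0h\}$ for some fixed $r_0\ge2$.

Take the blocks independent, as before. The number of $t$ with $|u_t|\le r_0h$ is $O_p(nh^d)$. By (19) and the Cauchy-Schwarz inequality,

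$$\sum_{|u_t|\le r_0h}|g_t-g_t^*|=o_p(nh^{d+2}).$$

For continuous $\phi$, the variance of $(nh^{d+2})^{-1}\sum g_t^*\phi(u_t/h)$ is $O(p/(nh^d))$. This tends to zero because $pH^2=o(S_n^2)$. Consequently

$$(nfh^{d+2})^{-1}\sum_{|u_t|\le r_0h}g_t\phi(u_t/h)\xrightarrow{p}\int_DK\phi. \tag{26}$$

For $\phi(u)=1-|u|^2$ the limit is $K_2$, since $\int_DuK=0$. Substituting this into (15) and using (20) gives

$$\Lambda\Big|\sum g_tu_t\Big|+\sum_{|u_t|>r_0h}g_t(|u_t|^2-h^2)=o_p(nh^{d+4}).$$

In the second sum, $|u_t|^2-h^2\ge\frac34|u_t|^2\ge3h^2$. Together with (26), this shows that

$$\frac{G}{nfh^{d+2}}\xrightarrow{p}K_0,\qquad \sum\widehat w_tu_t=o_p(h^2),\qquad h^{-2}\sum\widehat w_tu_tu_t'\xrightarrow{p}\frac{K_1}{K_0}.$$

Hence $nh^ds_n^2\xrightarrow{p}K_2/(K_0^2f)$. By Taylor's theorem and Step 5 of the proof of Theorem 1,

$$B_n=h^2\,\mathrm{tr}[K_1\ddot\sigma^2(x)]/(2K_0)+o_p(h^2).$$

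Since $nh^{d+4}=O(1)$, (14) follows from (9).

(ii). By symmetry consider a left endpoint, and measure $u$ in units of $h_0$. Each estimator has an equivalent kernel that is a probability density on $[-c,\infty)$ with mean zero. For such a density $k$, write $M_2(k)=\int u^2k$. The squared bias plus variance is a common multiple of

$$F(k)=\alpha M_2(k)^2+\int k^2$$

for a constant $\alpha>0$. Our kernel is $k_r=(r^2+\lambda_ru-u^2)_+/G_r$, where $\lambda_r$ makes the mean zero and $G_r$ makes the mass one.

By uniqueness, $\lambda_r$ is continuous in $r$, and so is $G_rM_2(k_r)$. The latter tends to zero as $r\to0$, since $\lambda_r=0$ for $r\le c$. It tends to infinity as $r\to\infty$, since it is at least $\int_0^cu^2(r^2-u^2)_+\mathrm du$. Choose $r$ such that $\alpha G_rM_2(k_r)=1$.

For every admissible $k$ we have $\int kk_r\ge[r^2-M_2(k)]/G_r$, with equality when $k=k_r$. Therefore

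$$F(k)-F(k_r)\ge\int(k-k_r)^2+2\Big[\alpha M_2(k_r)-\frac1{G_r}\Big][M_2(k)-M_2(k_r)]=\int(k-k_r)^2.$$

It remains to show that the kernel of Xu and Phillips is not $k_r$. Theirs is proportional to $K^\circ(u)/[1+\lambda^\circ uK^\circ(u)]$, where $K^\circ$ is symmetric with support $[-1,1]$. If it equaled $k_r$, then $1/k_r(u)-1/k_r(-u)$ would be a constant multiple of $u$ near zero. This difference equals

$$\frac{-2\lambda_rG_ru}{(r^2-u^2)^2-\lambda_r^2u^2},$$

so $\lambda_r=0$. Mean zero then forces $r\le c<1$, whereas the support of their kernel extends to 1. ∎
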